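\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate,hyperref}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Beyond One Half for Normalized Associations\\ and Density Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the graph clustering objective of Łącki, Mirrokni and Sohler, in which each cluster earns a fixed reward plus twice its number of edges divided by its vertex weight. They gave a randomized $1/169$-approximation. Even for unit weights and no reward the best known ratio is $1/2$, and improving it has been open since 2015.

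We give a polynomial time algorithm whose ratio exceeds $1/2$ by a (tiny) absolute constant, for all vertex weights and all nonnegative rewards. For unit weights and no reward we obtain ratio $2/3$. We also give a deterministic linear time $1/5$-approximation for the general objective. Finally, we show that if edges may carry weights as well, then no ratio above $1/2$ is possible under Gap-ETH.
\end{abstract}

\section{Introduction}
A common way to cluster a graph is to fix a measure of quality and search for a partition that scores well. How close to the optimum an efficient algorithm can get depends greatly on the measure. Modularity has no multiplicative approximation unless $\mathrm{P}=\mathrm{NP}$~\cite{DLT15}. Correlation clustering of unweighted graphs, on the other hand, can be approximated within a small constant by rounding a linear program that has a variable for every possible cluster~\cite{CCL24}.

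Łącki, Mirrokni and Sohler~\cite{LMS22} introduced a family of objectives that score a cluster by its number of edges per unit of vertex weight. The family contains normalized associations~\cite{SM00} and the sum of cluster densities~\cite{AGG15,BCC22}, and is closely tied to normalized modularity~\cite{Bol11}. Their main theorem gives a $1/169$-approximation for the whole family. For the sum of densities a maximum matching achieves $1/2$~\cite{AGG15}. Both algorithms build their clusters from stars, and on a large clique the edges of a star forest are worth only about half of the optimum.

In this paper we go past $1/2$ for the whole family.

\subsection{Objective Definition}
Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, where each vertex $v$ has a rational weight $w_v>0$. We write $E(C)$ for the set of edges with both endpoints in $C$. For any function $f$ on the vertices, $f(C)$ stands for $\sum_{v\in C}f_v$. We put $z^+=\max\{z,0\}$. A \emph{clustering} is a partition of $V$ into any number of nonempty sets.

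\begin{definition}[\cite{LMS22}]
The quality of a nonempty set $C\subseteq V$, and the value of a clustering $\mathcal C$, are
\[
q(C)=\frac{2|E(C)|}{w(C)},\qquad Q^\lambda_w(\mathcal C)=\sum_{C\in\mathcal C}\bigl(\lambda+q(C)\bigr).
\]
\end{definition}

We set $q(\emptyset)=0$ and denote the maximum of $Q^\lambda_w$ by $\OPT$. An algorithm is \emph{$\alpha$-approximate} if the expected value of its clustering is at least $\alpha\cdot\OPT$.

\subsection{Our Results}
The algorithm of~\cite{LMS22} is randomized and $1/169$-approximate for $\lambda\in[0,1]$. We know of no later improvement for general weights. Our main result is the following.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is an absolute constant $\delta>0$ and a randomized polynomial time algorithm that is $(1/2+\delta)$-approximate for $Q^\lambda_w$, for all vertex weights $w$ and all $\lambda\ge0$.
\end{restatable}

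The proof gives $\delta=10^{-13}$, which we have not tried to optimize, and the running time is a polynomial of very large degree. The algorithm of~\cite{LMS22} is much faster: it takes linear time for polynomially bounded integer weights and $O(|E|\log n)$ time in general. We improve the ratio in this regime too, counting arithmetic operations at unit cost.

\begin{restatable}{theorem}{thmlinear}\label{thm:linear}
There is a deterministic $O(|V|+|E|)$ time algorithm that is $1/5$-approximate for $Q^\lambda_w$, for all vertex weights $w$ and all $\lambda\ge0$.
\end{restatable}

\paragraph{Normalized associations and normalized modularity.}
For $w=\deg$ the objective $Q^0_w$ is the normalized associations measure, so both theorems apply to it directly. They carry over to normalized modularity under the clusterability condition of~\cite{LMS22}. If some clustering into $k$ parts has normalized cut at most $k-T$, then each ratio drops by at most $1/T$ (Section~\ref{sec:nmod}).

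\paragraph{Edge density.}
For $w\equiv1$ and $\lambda=0$ the problem is known as \textsc{Max Dense Graph Partition}, and also as utilitarian welfare maximization in simple symmetric fractional hedonic games. The question of improving the ratio $1/2$ was raised in~\cite{AGG15} and repeated in~\cite{BCC22} and~\cite[Section~4.3]{ABC23}. Better ratios were known for special classes, such as cubic graphs and graphs of very high minimum degree~\cite{BCC22}. Recent work on other welfare measures~\cite{MHC26} still reports $1/2$ for general graphs. Here we pass this bound by a wide margin.

\begin{restatable}{theorem}{thmunit}\label{thm:unit}
For $w\equiv1$ there is a deterministic polynomial time $2/3$-approximate algorithm for $Q^0_w$.
\end{restatable}

\paragraph{Edge weights.}
One may also give the edges nonnegative weights and read $|E(C)|$ as their total weight. Theorem~\ref{thm:main} is unlikely to extend to this setting. The proof of the following is in the appendix.

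\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Assume randomized Gap-ETH and let $\eps>0$. On graphs with both vertex and edge weights, no polynomial time algorithm is $(1/2+\eps)$-approximate for $Q^0_w$.
\end{restatable}

\section{Basic Properties of the Objective}
A \emph{fractional clustering} of $U\subseteq V$ is a finite family of nonempty sets $S_j\subseteq U$, not necessarily distinct, with multiplicities $x_j>0$ such that $\sum_{j:v\in S_j}x_j=1$ for each $v\in U$. Its \emph{value} and the \emph{codegree} of a pair $u,v$ are
\[
\Phi=\sum_jx_j\bigl(\lambda+q(S_j)\bigr),\qquad \kappa_{uv}=\sum_{j:\,u,v\in S_j}x_j .
\]

Suppose that we delete the vertices of $S_i$ at rate $x_i$. An edge disappears when either endpoint does, so a set loses at most twice its quality per unit of time. This is where the ratio $1/2$ comes from. Our first lemma determines the slack in this estimate exactly.

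\begin{lemma}\label{lem:identity}
Let $(S_i,x_i)_i$ be a fractional clustering of $U$, let $\emptyset\ne S\subseteq U$, and put $\pi_i=x_i\,w(S\cap S_i)/w(S)$. Then $\sum_i\pi_i=1$, and
\begin{align}
\sum_i\pi_i\,q(S\cap S_i)&=\frac{2}{w(S)}\sum_{uv\in E(S)}\kappa_{uv},\label{eq:codeg}\\
\sum_ix_i\bigl(q(S)-q(S\setminus S_i)\bigr)&=2q(S)-\sum_i\pi_i\bigl(q(S\cap S_i)+q(S\setminus S_i)\bigr).\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
The $\pi_i$ sum to $1$ because every vertex is covered exactly once. Equation~\eqref{eq:codeg} follows from $\pi_iq(S\cap S_i)=2x_i|E(S\cap S_i)|/w(S)$. For~\eqref{eq:loss}, note that
\[
x_i\,q(S\setminus S_i)=x_i\frac{2|E(S\setminus S_i)|}{w(S)}+\pi_i\,q(S\setminus S_i).
\]
The sets that meet an edge $uv$ have total multiplicity $2-\kappa_{uv}$. So the left side of~\eqref{eq:loss} equals
$\frac2{w(S)}\sum_{uv\in E(S)}(2-\kappa_{uv})-\sum_i\pi_iq(S\setminus S_i)$, and we apply~\eqref{eq:codeg}.
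\end{proof}

With general weights we cannot restrict attention to clusters of bounded size, as a heavy vertex with many light neighbors shows. The second lemma will let us restrict attention to bounded \emph{vertex covers}. It relies on the edges being unweighted. The proof uses the shifting technique of~\cite{HM85}.

\begin{lemma}\label{lem:core}
For every $\eps>0$ there is an integer $k$ with the following property. Let $H=(S,F)$ be a simple graph with vertex costs $c_v>0$. Suppose that every subgraph $(R,F')$ of $H$ that has a vertex cover of size at most $k$ satisfies $|F'|\le c(R)^2$. Then $|F|\le(1+\eps)c(S)^2$.
\end{lemma}

\begin{proof}
Let $C=c(S)$ and let $0<\eta\le1/8$ be a constant. We write each edge as $uv$ with $c_u\ge c_v$ and call $u$ its head. The assumption applied to a single edge shows that heads cost at least $1/2$. Call $uv$ \emph{high} if $c_uc_v>1/\eta$, \emph{low} if $c_uc_v<\eta$, and \emph{regular} otherwise.

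There are at most $\eta C^2$ high edges. A head $u$ has fewer than $4c_u^2$ low edges of which it is the head. Otherwise $\lceil4c_u^2\rceil\le8c_u^2$ of them would form a star of cost less than $c_u+8c_u^2\cdot\eta/c_u\le2c_u$, contrary to the assumption. Hence at most $4\eta C^2$ low edges have a head of cost at most $\eta C$.

Let $\sigma_v=\max\{c_v,1/c_v\}$ and $\Gamma=\eta^{-1/\eta}$. Draw $\xi$ uniformly from $[0,1]$ and put $\tau_i=\eta C\,\Gamma^{-i-\xi}$ for $i\ge0$. Partition $S$ into bands
\[
B_0=\{v:\sigma_v>\tau_0\},\qquad B_i=\{v:\tau_i<\sigma_v\le\tau_{i-1}\}\quad(i\ge1).
\]
A low edge with $c_u>\eta C$ lies inside $B_0$, since $1/c_v>c_u>\tau_0$. A regular edge has $|\ln\sigma_u-\ln\sigma_v|\le|\ln(c_uc_v)|\le\eta\ln\Gamma$, so it joins two different bands with probability at most $\eta$. Writing $e_i$ for the number of edges inside $B_i$, we can therefore fix $\xi$ so that
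\begin{equation}\label{eq:bands}
(1-\eta)|F|\le5\eta C^2+\sum_ie_i .
\end{equation}

Fix a band $B_i$. The set $K=\{v\in B_i:c_v\ge1/2\}$ covers its edges, so $e_i\le c(B_i)^2$ if $|K|\le k$. Assume $|K|>k$ and put $s=k/|K|$. Each $v\in K$ has $c_v\ge\sigma_v/4>\tau_i/4$, and each vertex of $B_i$ costs at most $\Gamma\tau_i/\eta$. With $\Lambda=4\Gamma/\eta$, the largest cost in $B_i$ is thus at most $\Lambda\,c(B_i)/|K|=(\Lambda/k)\,s\,c(B_i)$.

Let $R$ consist of a uniformly random $k$-subset of $K$ and, independently, of each vertex of $B_i\setminus K$ with probability $s$. Two distinct vertices of $B_i$ both belong to $R$ with probability between $(1-1/k)s^2$ and $s^2$. The assumption applies to $H[R]$, so
\[
(1-1/k)\,s^2e_i\le\E[c(R)^2]\le s^2c(B_i)^2+s\sum_{v\in B_i}c_v^2\le(1+\Lambda/k)\,s^2c(B_i)^2 .
\]
It follows that $\sum_ie_i\le\frac{1+\Lambda/k}{1-1/k}C^2$. We substitute this into~\eqref{eq:bands}, and choose first $\eta$ small and then $k$ large.
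\end{proof}

\section{Approximation Algorithms}
The algorithm for Theorem~\ref{thm:main} has three steps. We first compute a nearly optimal fractional clustering. We then output its sets one at a time, as long as this beats the ratio $1/2$ by a fixed margin. When no such set is left, Lemma~\ref{lem:identity} shows that the remaining sets are nearly bipartite and that most codegrees are small. The last step rounds such a solution to stars, with ratio well above $1/2$.

\subsection{Computing a Fractional Clustering}
We use the ellipsoid method~\cite{GLS88} with approximate separation in the dual, as in~\cite{CV02}.

\begin{lemma}\label{lem:lp}
For every fixed $\eps\in(0,1)$, a fractional clustering of $V$ with value at least $\OPT/(1+\eps)^3$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Call a price vector $p\ge0$ \emph{feasible} if
\begin{equation}\label{eq:dual}
p(S)\ge\lambda+q(S)\qquad\text{for all nonempty }S\subseteq V .
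\end{equation}
Given $p\ge 0$, we show how to either find a set that violates~\eqref{eq:dual} or certify that $(1+\eps)^2p$ is feasible.

Take $k$ from Lemma~\ref{lem:core}. For $K\subseteq R\subseteq V$ with $1\le|K|\le k$, let $e_K(R)$ count the edges of $E(R)$ that meet $K$. For fixed $K$, adding a vertex to $R$ increases $e_K$, $w$ and $p$ by amounts that depend on this vertex only. So we can run the usual knapsack dynamic program. We start from $K$ and decide on the other vertices one by one. After each step we keep only the cheapest set for each value of $e_K$ and each class of weights, where the classes are intervals of ratio $1+\eps/(2n)$. The final list contains, for every $R\supseteq K$, a set $R'$ with $e_K(R')=e_K(R)$, $p(R')\le p(R)$ and $w(R')\le(1+\eps)w(R)$.

We do this for every $K$. If no listed set violates~\eqref{eq:dual}, then for all $K$ and $R$ as above
\begin{equation}\label{eq:small}
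2e_K(R)\le(1+\eps)\,w(R)\,(p(R)-\lambda).
\end{equation}
In particular, every nonempty $S$ has $p(S)\ge\lambda$, and the inequality is strict if $S$ contains an edge. Fix a set $S$ that contains an edge, and put
\[
Z=\tfrac12(1+\eps)\,w(S)\,(p(S)-\lambda),\qquad c_v=\frac{\sqrt Z}{2}\Bigl(\frac{w_v}{w(S)}+\frac{p_v}{p(S)}\Bigr).
\]
For $R\subseteq S$ we have $p(R)-\lambda\le(p(S)-\lambda)\,p(R)/p(S)$. So~\eqref{eq:small} and the AM--GM inequality give $e_K(R)\le Z\frac{w(R)}{w(S)}\frac{p(R)}{p(S)}\le c(R)^2$. Lemma~\ref{lem:core} now yields $|E(S)|\le(1+\eps)Z$, that is, $q(S)\le(1+\eps)^2(p(S)-\lambda)$. Hence $(1+\eps)^2p$ is feasible.

Given a number $\tau$, run the ellipsoid method with this procedure on the system consisting of $p\ge0$, $p(V)\le\tau$ and~\eqref{eq:dual}, and abort if a point is certified. Feasible prices sum to at least $\OPT$, so there is no abort when $\tau<\OPT/(1+\eps)^2$. In that case we end with polynomially many sets whose constraints already make the system infeasible. By duality, these sets have multiplicities of total value at least $\tau$ that cover every vertex at most once. We find them by linear programming and fill up with singletons. Theorem~\ref{thm:linear}, which is proved independently in Section~\ref{sec:linear}, estimates $\OPT$ within a factor of $5$. So it suffices to try $O(1/\eps)$ values of $\tau$.
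\end{proof}

\subsection{Removing Clusters Greedily}
The second step is an averaging argument in the spirit of the fractional local ratio method~\cite{BHN06}. A fractional clustering is \emph{split} if each $S_j$ comes with a partition into two, possibly empty, sides $R_j$ and $T_j$.

\begin{lemma}\label{lem:peel}
Let $\alpha\in(1/2,1)$. Given a fractional clustering of $V$ with value $\Phi_0$, we can compute in polynomial time a set $U\subseteq V$, a split fractional clustering of $U$ with some value $\Phi$, and a clustering of $V\setminus U$ with value at least $\alpha(\Phi_0-\Phi)$, such that
\begin{align}
\sum_jx_j\bigl(\lambda+q(R_j)+q(T_j)\bigr)&\le(2-1/\alpha)\,\Phi,\label{eq:stuck}\\
\sum_j\frac{2x_j}{w(S_j)}\sum_{uv\in E(S_j)}\kappa_{uv}&\le(2-1/\alpha)\,\Phi.\label{eq:thin}
\end{align}
\end{lemma}

\begin{proof}
We maintain a fractional clustering of a set $U$, starting with $U=V$. Deleting the vertices of $S_i$ from $U$ and from all sets, and discarding empty sets, decreases its value by
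\[
\Delta_i=\sum_jx_j\bigl(\lambda\cdot\mathbf 1[S_j\subseteq S_i]+q(S_j)-q(S_j\setminus S_i)\bigr).
\]
While some $i$ has $\lambda+q(S_i)\ge\alpha\Delta_i$, we output $S_i$ as a cluster and delete it. There are at most $n$ such steps. By telescoping, the clusters we output have value at least $\alpha(\Phi_0-\Phi)$, where $\Phi$ is the final value.

At the end $\lambda+q(S_i)<\alpha\Delta_i$ for every $i$. Let $\pi_{ji}=x_iw(S_j\cap S_i)/w(S_j)$. The sets containing a given $S_j$ have total multiplicity at most $1$, so~\eqref{eq:loss} gives
\[
\frac\Phi\alpha\le\sum_ix_i\Delta_i\le2\Phi-\sum_{j,i}x_j\pi_{ji}\bigl(\lambda+q(S_j\cap S_i)+q(S_j\setminus S_i)\bigr).
\]
Replace each $S_j$ by one copy for every $i$ with $\pi_{ji}>0$. This copy has multiplicity $x_j\pi_{ji}$ and sides $S_j\cap S_i$ and $S_j\setminus S_i$. The value and the codegrees do not change, and the last display becomes~\eqref{eq:stuck}. By~\eqref{eq:codeg}, the left side of~\eqref{eq:thin} equals $\sum_jx_jq(R_j)$ in the new family, so~\eqref{eq:thin} follows from~\eqref{eq:stuck}.
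\end{proof}

\subsection{Rounding to Stars}
Small codegrees are known to help in rounding fractional matchings of hypergraphs with bounded edge size~\cite{Kah96}. Our sets may be large, so we take them apart and combine edges from different sets into stars. As in~\cite{LMS22}, the centers of the stars are chosen at random. Let $\kappa=10^{-11}$, and call an edge \emph{thin} if its codegree is at most $\kappa$.

\begin{lemma}\label{lem:round}
Given a split fractional clustering of $U$, let $F_j$ be the set of thin edges between $R_j$ and $T_j$, and let $X=\sum_j2x_j|F_j|/w(S_j)$. In polynomial time we can sample a clustering of $U$ with expected value at least $0.6X$.
\end{lemma}

\begin{proof}
Let $\eps=1/50$ and $a=1-2\eps$. A \emph{type} is one of the $1/\eps$ numbers $\eps,2\eps,\dots,1$. Consider a set $S_j$ with two nonempty sides. Round $w(R_j)/w(S_j)$ up to a type $r$. Put $r_j(u)=r$ for $u\in R_j$, and $r_j(u)=1+\eps-r$ for $u\in T_j$. In both cases $r_j(u)$ is a type, and the side containing $u$ weighs at most $r_j(u)\,w(S_j)$.

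\emph{Requests.} For $uv\in F_j$, the numbers $r_j(u)w_v/w_u$ and $r_j(v)w_u/w_v$ have product at most $(1+\eps)^2/4$. So we can name the endpoints in such a way that
\begin{equation}\label{eq:orient}
w_v\le\frac{1+\eps}{2}\cdot\frac{w_u}{r_j(u)} .
\end{equation}
We then create a \emph{request} from $u$ to $v$ of type $r_j(u)$ and size $x_jw_u/(r_j(u)w(S_j))$, which is at most $x_j$. Let $s^r_{uv}$ be the total size of the requests of type $r$ from $u$ to $v$. Only thin edges carry requests, so $s^r_{uv}\le\kappa$. By construction,
\begin{equation}\label{eq:X}
X=\sum_{u,v,r}\frac{2r\,s^r_{uv}}{w_u}.
\end{equation}
Define
\[
h_v=\sum_{u,r}s^r_{uv},\qquad z^r_u=\frac{r}{(1+\eps-r)\,w_u}\sum_vw_v\,s^r_{uv}.
\]
The request above adds $x_jw_u/(r_j(u)w(S_j))$ to $h_v$, and $x_jw_v/(r_j(v)w(S_j))$ to $\sum_rz^r_u$. Thus each endpoint is charged at most $x_j$ times the share of the other endpoint in the weight of that endpoint's side. One set $S_j$ therefore charges each of its vertices at most $x_j$ in total, and so $h_u+\sum_rz^r_u\le1$ for every $u$.

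\emph{The algorithm.} Independently, each vertex $u$ becomes a \emph{center of type $r$} with probability $\zeta^r_u=az^r_u+\eps^2$. It becomes a \emph{leaf} with the remaining probability $\ell_u$, which is at least $ah_u+\eps$. A center $u$ of type $r$ makes to each leaf $v$ the offer
\[
b^r_{uv}=\frac{a\,s^r_{uv}}{\zeta^r_u\,\ell_v}\le b:=\frac{\kappa}{\eps^3}.
\]
If the offers to a leaf sum to at most $1$, it joins at most one center, choosing each with probability equal to its offer. Otherwise it joins none. Leaves choose independently. Each center forms a cluster with the leaves that join it, and all other vertices are singletons.

\emph{Analysis.} Fix $u,v,r$ with $s=s^r_{uv}>0$. Let $J$ be the event that $u$ is a center of type $r$ and $v$ joins it. Given the roles of $u$ and $v$, the other offers to $v$ are independent variables in $[0,b]$. Their sum has mean at most $ah_v/\ell_v\le1-\eps$, and hence variance at most $b$. By Chebyshev's inequality it exceeds $1-b$ with probability at most $b/(\eps-b)^2\le\eps$. Therefore
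\[
(1-\eps)\,as\le\Pr[J]\le as .
\]
For any further vertex $v'$, the probability that $J$ occurs and $v'$ joins $u$ too is at most
$\zeta^r_u\cdot\ell_vb^r_{uv}\cdot\ell_{v'}b^r_{uv'}=as\cdot as^r_{uv'}/\zeta^r_u$.
Let $W$ be the weight of the cluster of $u$. Using the definition of $z^r_u$, the bound $az^r_u\le\zeta^r_u$, and~\eqref{eq:orient}, we get
\[
\E[\mathbf 1_JW]\le as\Bigl(w_u+w_v+\frac{1+\eps-r}{r}\,w_u\Bigr)\le as\cdot\frac{3(1+\eps)}{2}\cdot\frac{w_u}{r}.
\]
By the Cauchy--Schwarz inequality,
\[
\E\Bigl[\frac{\mathbf 1_J}{W}\Bigr]\ge\frac{\Pr[J]^2}{\E[\mathbf 1_JW]}\ge\frac{2a(1-\eps)^2}{3(1+\eps)}\cdot\frac{rs}{w_u}\ge0.6\,\frac{rs}{w_u}.
\]
When $J$ occurs, the edge $uv$ contributes $2/W$ to the objective. The events $J$ that belong to the same edge are disjoint. Summing over $u,v,r$ and using~\eqref{eq:X} completes the proof.
\end{proof}

We can now put the three steps together.

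\thmmain*

\begin{proof}
Define $\alpha$ by $2-1/\alpha=\kappa/10$, so that $1/2+\kappa/40<\alpha<0.51$. Apply Lemma~\ref{lem:lp} and then Lemma~\ref{lem:peel}.

The difference $\Phi-X$ consists of the rewards $\lambda$, of edges inside a side, and of edges that are not thin. The first two contribute at most $\kappa\Phi/10$ by~\eqref{eq:stuck}. The third contributes at most $\Phi/10$ by~\eqref{eq:thin}. Hence $X\ge0.89\Phi$, and Lemma~\ref{lem:round} clusters $U$ with expected value at least $0.53\Phi\ge\alpha\Phi$.

Together with the clustering of $V\setminus U$, we obtain expected value at least $\alpha\Phi_0\ge\alpha\,\OPT/(1+\eps)^3$. For a small enough constant $\eps$ this is at least $(1/2+10^{-13})\OPT$.
\end{proof}

\subsection{Edge Density}
In this section $w\equiv1$ and $\lambda=0$. We keep Lemma~\ref{lem:peel} and use a better last step, which does not need small codegrees. It is guided by a \emph{fractional vertex cover}, that is, a vector $y\in[0,1]^U$ with $y_u+y_v\ge1$ for all $uv\in E(U)$.

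\begin{lemma}\label{lem:cover}
Let $y$ be a fractional vertex cover and let $\theta=2-\sqrt2$. If $S\subseteq U$ is the disjoint union of $R$ and $T$, then
\[
q(S)\le2\sum_{v\in S}y_v^2+\theta\bigl(q(R)+q(T)\bigr).
\]
\end{lemma}

\begin{proof}
Let $r=|R|/|S|$ and $t=1-r$. By symmetry, assume $r\ge t$. Let $e$ be the number of edges between $R$ and $T$. Since $t\le1/2<\theta$, the term $\theta q(T)$ pays for the edges inside $T$. Moreover $1-\theta/r\le(r-t)^2/(2r^2)$, as this rearranges to $(\sqrt2\,r-1)^2\ge0$. So it suffices to prove
\begin{equation}\label{eq:goal}
e+\frac{(r-t)^2}{2r^2}|E(R)|\le|S|\sum_{v\in S}y_v^2 .
\end{equation}
For $u\in R$ put $\phi_u=\bigl(1-(1-y_u)^2/r\bigr)^+$ and $\chi_u=\bigl((y_u-t)^+\bigr)^2/r$. An edge $uv$ with $u\in R$ and $v\in T$ has $\phi_u+y_v^2/r\ge1$. Summing over all pairs in $R\times T$ gives
\[
e\le|S|\Bigl(t\,\phi(R)+\sum_{v\in T}y_v^2\Bigr).
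\]
An edge $uv$ inside $R$ has $(y_u-t)^++(y_v-t)^+\ge r-t$, and so $\chi_u+\chi_v\ge(r-t)^2/(2r)$. Summing over all pairs in $R$ gives
\[
\frac{(r-t)^2}{2r^2}|E(R)|\le|S|\,\chi(R).
\]
To obtain~\eqref{eq:goal} it remains to check that $t\phi_u+\chi_u\le y_u^2$. We use the identity
\[
t\Bigl(1-\frac{(1-y_u)^2}{r}\Bigr)+\frac{(y_u-t)^2}{r}=y_u^2 .
\]
If $y_u\ge t$, then $(1-y_u)^2\le r$ and the left side equals $t\phi_u+\chi_u$. If $y_u<t$, then $\chi_u=0$ and the identity gives $t\phi_u\le y_u^2$.
\end{proof}

We apply this to the cover of minimum Euclidean norm. Its level sets decompose the graph in a way similar to the matching skeleton of~\cite{GKK12}.

\begin{lemma}\label{lem:unit}
Let $\alpha=0.667$. If a split fractional clustering of $U$ with value $\Phi$ satisfies~\eqref{eq:stuck}, then a clustering of $U$ with value at least $\alpha\Phi$ can be computed in polynomial time.
\end{lemma}

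\begin{proof}
Let $y\in\mathbb R^U$ minimize $Y=\sum_vy_v^2$ subject to $y_u+y_v\ge1$ for $uv\in E(U)$. Convex quadratic programs can be solved exactly in polynomial time~\cite{KTK80}. By the optimality conditions there are numbers $\mu_{uv}\ge0$, nonzero only on edges with $y_u+y_v=1$, such that $y_v=\sum_u\mu_{uv}$ for all $v$. In particular $0\le y_v<1$. Vertices with $y_v=0$ become singletons. We group the other vertices into \emph{parts} and cluster each part separately.

\emph{Levels.} For $s\in(0,1/2)$ let $I_s=\{v:y_v=s\}$ and $H_s=\{v:y_v=1-s\}$. Each nonempty set $I_s\cup H_s$ is a part, which we call a level. The numbers $\mu_{uv}/s$ fractionally assign each vertex of $I_s$ to its neighbors in $H_s$, and every vertex of $H_s$ receives $d=(1-s)/s>1$. By integrality of flows, we can partition the level into stars with centers in $H_s$, each having $i=\lfloor d\rfloor$ or $i+1$ leaves. The average number of leaves is $d$. A star with $j$ leaves has quality at least $2j/(j+1)$. So with $g=d/(d+1)$, the average quality is at least
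\[
2g\Bigl(1-\frac{(d-i)(i+1-d)}{(i+1)(i+2)\,d}\Bigr)\ge1.94\,g .
\]
Here we used that the fraction is at most $(3-2\sqrt2)/6<0.03$ for $i=1$, and at most $1/96$ for $i\ge2$. The level contributes $(1-s)^2+ds^2=g$ to $Y$ per center.

\emph{Edges and odd cycles.} On the vertices with $y_v=1/2$, the numbers $2\mu_{uv}$ form a fractional perfect matching. An extreme such matching is half-integral and partitions these vertices into edges and odd cycles~\cite{Sch03}. If one of the cycles has a chord, replace it by a shorter odd cycle and a matching. If an edge joins two of the cycles, replace them by a perfect matching of their union. Once neither rule applies, the edges and cycles are the remaining parts.

Edges and triangles become clusters. A cycle of length $\ell\ge5$ is cut into one three-vertex path and $(\ell-3)/2$ edges, which gives value $\ell/2-1/6\ge7\ell/15$. The union $Z$ of these longer cycles induces a triangle-free graph.

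\emph{Two upper bounds.} Lemma~\ref{lem:cover} and~\eqref{eq:stuck} give $\Phi\le2Y+\theta(2-1/\alpha)\Phi$. As $\theta(2-1/\alpha)<0.2934$, we get
\begin{equation}\label{eq:ub1}
\alpha\Phi\le1.888\,Y .
\end{equation}
This alone falls just short on cycles of length five. Let $P_v=1$ if $y_v>1/2$, $P_v=0$ if $y_v<1/2$, $P_v=1/4$ if $v\in Z$, and $P_v=3/4$ otherwise. Every edge $uv\in E(U)\setminus E(Z)$ has $P_u+P_v\ge1$. For $S\subseteq U$, Mantel's theorem gives $|E(S\cap Z)|\le|S\cap Z|^2/4$. Hence $|E(S)|\le\sum_{(u,v)\in S\times S}P_u$, that is, $q(S)\le2P(S)$. It follows that
\begin{equation}\label{eq:ub2}
\alpha\Phi\le1.334\,P(U).
\end{equation}
Averaging~\eqref{eq:ub1} and~\eqref{eq:ub2} with weights $0.95$ and $0.05$ yields $\alpha\Phi\le1.7936\,Y+0.0667\,P(U)$. The table shows that every part earns at least its share of this bound. In the first row we use $1\le2g$.
\[
\begin{array}{l|cccc}
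\text{part}&\sum y_v^2&\sum P_v&\text{share at most}&\text{value at least}\\\hline
\text{level, per center}&g&1&1.927\,g&1.94\,g\\
\text{edge}&1/2&3/2&0.997&1\\
\text{triangle}&3/4&9/4&1.5&2\\
\text{cycle of length }\ell\ge5&\ell/4&\ell/4&0.466\,\ell&7\ell/15
\end{array}
\]
\end{proof}

\thmunit*

\begin{proof}
Let $k=2001$. In an optimal clustering, replace each cluster $S$ with $|S|>k$ by all of its $k$-subsets, with equal multiplicities that sum to $|S|/k$. They cover each vertex of $S$ once, and their value is
\[
\frac{|S|}{k}\cdot\frac{2|E(S)|}{k}\cdot\frac{k(k-1)}{|S|(|S|-1)}\ge\Bigl(1-\frac1k\Bigr)q(S).
\]
So the linear program over all sets of size at most $k$ finds a fractional clustering with $\Phi_0\ge\frac{2000}{2001}\OPT$. Lemmas~\ref{lem:peel} and~\ref{lem:unit} turn it into a clustering of value at least $0.667\,\Phi_0\ge\frac23\OPT$.
\end{proof}

\subsection{A Linear Time Algorithm}\label{sec:linear}
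We adapt the local ratio matching algorithm of Paz and Schwartzman~\cite{PS17} from edges to stars. Following~\cite{LMS22}, each star is centered at its heaviest vertex, and the total weight of its leaves is bounded in terms of the weight of the center.

Direct each edge towards its heavier endpoint, breaking ties by index, and fix a topological order. No sorting is needed for this. Let $N^-(u)$ be the set of neighbors that precede $u$. None of them is heavier than $u$. Each vertex has a price, initially $p_v=\lambda$. The \emph{forward pass} treats each vertex $u$, in order, as follows.
\begin{enumerate}
\item For $v\in N^-(u)$ let $b_v=2-\frac52w_up_v$. Find the unique $\rho\ge0$ with
\begin{equation}\label{eq:rho}
\sum_{v\in N^-(u)}(b_v-\rho w_v)^+=\rho\,w_u ,
\end{equation}
and let $A=\{v\in N^-(u):b_v>\rho w_v\}$.
\item If $w(A)\le\frac32w_u$, let $L_u=A$. Otherwise choose $L_u\subseteq A$ with $\frac23w_u\le w(L_u)\le\frac32w_u$. To do so, take a single vertex of weight at least $\frac23w_u$ if there is one, and else add vertices until the lower bound is reached.
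\item Let $W_u=w_u+w(L_u)$. For each $v\in L_u$, set $g_{uv}=2/W_u-p_v$ and add $g_{uv}$ to both $p_u$ and $p_v$.
\end{enumerate}
The \emph{backward pass} visits the vertices in reverse order. If $u$ is not yet in a cluster, it opens one, and all unclustered vertices of $L_u$ join it.

\thmlinear*

\begin{proof}
Equation~\eqref{eq:rho} can be solved in $O(1+|N^-(u)|)$ time by repeated median selection among the breakpoints $b_v/w_v$. All other steps clearly take linear time in total.

Since $W_u\le\frac52w_u$, we have $g_{uv}\ge b_v/W_u>0$, so prices never decrease. When $u$ is treated, $p_u$ grows by at least $b(L_u)/W_u$. In the first case of step~2 this equals $\rho$, by~\eqref{eq:rho}. In the second case it is at least $\rho\,w(L_u)/W_u\ge\frac25\rho$. Thus $\rho\le\frac52p_u$, and by~\eqref{eq:rho} the final prices satisfy
\[
\sum_{v\in N^-(u)}\bigl(2-\tfrac52w_up_v-\tfrac52w_vp_u\bigr)^+\le\tfrac52w_up_u .
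\]
Summing over $u\in S$ gives $2|E(S)|\le\frac52w(S)p(S)$, so $q(S)\le\frac52p(S)$ for every set $S$. Let $g$ be the sum of all $g_{uv}$. Then $p(V)=\lambda n+2g$, and
\[
\OPT\le\lambda n+\tfrac52(\lambda n+2g)\le5(\lambda n+g).
\]

It remains to show that the output has value at least $\lambda n+g$. Credit $\lambda$ to each vertex that opens a cluster, and $2/W_u$ to each vertex that joins $u$. The credits sum to at most the value of the output. If $v$ joins $u$, its credit equals its price just after $u$ was treated. This price consists of $\lambda$, of all $g_{vv'}$, and of all $g_{u'v}$ with $u'$ not later than $u$.

Now consider any $g_{uv}$. If $u$ joins another vertex, then $g_{uv}$ is part of the credit of $u$. Otherwise $u$ opens a cluster. Then $v$ joins $u$ or a vertex later in the order, and $g_{uv}$ is part of the credit of $v$.
\end{proof}

\subsection{Normalized Modularity}\label{sec:nmod}
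We transfer our bounds in the same way as~\cite{LMS22}. Let $G$ have $m$ edges and no isolated vertices, and write $\vol(C)$ for the sum of the degrees in $C$. The normalized modularity of $\mathcal C$ is
\[
\sum_{C\in\mathcal C}\frac1{\vol(C)}\Bigl(\frac{|E(C)|}{m}-\frac{\vol(C)^2}{4m^2}\Bigr)=\frac{Q^0_{\deg}(\mathcal C)-1}{2m},
\]
and its normalized cut is $|\mathcal C|-Q^0_{\deg}(\mathcal C)$. If some clustering into $k$ parts has normalized cut at most $k-T$, then $\OPT\ge T$. For $T\ge1/\alpha$ this implies $\alpha\,\OPT-1\ge(\alpha-1/T)(\OPT-1)$. So an $\alpha$-approximate algorithm for $Q^0_{\deg}$ is $(\alpha-1/T)$-approximate for normalized modularity. In particular, we obtain ratio $1/10$ in linear time when $T=10$, and a ratio above $1/2$ in polynomial time when $T=2/\delta$.

\section{Conclusion}
We have shown that $1/2$ is not the limit of approximability for the objective of~\cite{LMS22}, whatever the vertex weights and the reward $\lambda\ge0$. Our margin above $1/2$ is substantial for the sum of densities but tiny in general. It would be interesting to reach $2/3$ for all weights, and to determine how close to $1/2$ one can get in linear time.

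\appendix
\section{Omitted Proofs}
Randomized Gap-ETH states that, for some constant $c>0$, no $O(2^{cN})$ time algorithm distinguishes satisfiable 3-SAT formulas with $N$ variables and $O(N)$ clauses from those in which less than a $1-c$ fraction of the clauses can be satisfied. We use the following consequence~\cite[Theorem~5.12]{CCK17}. There are constants $c_0,r_0>0$ such that for all integers $h\ge r\ge r_0$, no algorithm distinguishes graphs $H$ that contain $K_h$ from graphs that contain no $K_{r,r}$ in time $O_{h,r}(|V(H)|^{c_0\sqrt r})$.

\thmhard*

\begin{proof}
Suppose that such an algorithm exists. We may assume $\eps\le1/2$. Fix an integer $L\ge8/\eps$ and let $\gamma=1/L$. We solve the problem above in time $O_{h,r}(|V(H)|^D)$, where $D$ does not depend on $r$ and $h$, provided that $h$ is large in terms of $r$ and $\gamma$. For large $r$ this is a contradiction.

\emph{The graph.} Identify $V(H)$ with a subset of $\mathbb F_p$, for a prime $p\ge5$ with $p=O(|V(H)|)$. Let $\phi(a)=(a,a^2,a^3,a^4)$. By Newton's identities, for each $i\le4$ a sum of $i$ values of $\phi$ determines the multiset of arguments. The graph $G$ has vertex set $V=\mathbb F_p^4$. Two vertices are adjacent if their difference is $\phi(a)-\phi(b)$ for some edge $ab$ of $H$.

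We claim that if $H$ has no $K_{r,r}$, then $G$ has no $K_{s,s}$, for a suitable $s=s(r)\ge5$. Suppose that $A$ and $B$ are the sides of a $K_{s,s}$, and translate so that $0\in A$. For $g\in B$ and $g'\in A\setminus\{0\}$ we can write
\[
g=\phi(a)-\phi(b),\qquad g'=g+\phi(c)-\phi(d),
\]
where $ab$ and $cd$ are edges of $H$, and $(a,b)$ is determined by $g$. If $g'$ were not a difference of two values of $\phi$, then the multisets $\{a,c\}$ and $\{b,d\}$ would be disjoint and determined by $g'$. This would leave at most four choices for $g$. So $g'=\phi(a')-\phi(b')$ for a unique pair $a'\ne b'$, and $\{a,c,b'\}=\{b,d,a'\}$ as multisets.

Hence either $a=a'$ and $bb'$ is an edge of $H$, or $b=b'$ and $aa'$ is an edge of $H$. For large $s$, the bipartite Ramsey theorem gives $r$ vertices on each side such that the same alternative holds for all pairs. The coordinates in which these vertices differ span a $K_{r,r}$ in $H$, which proves the claim.

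By the K\H{o}v\'ari--S\'os--Tur\'an theorem there is $n_0=n_0(s,\gamma)$ such that, in a graph with no $K_{s,s}$, the edge density between any two disjoint sets of size at least $n_0$ is at most $\gamma$.

\emph{The weights.} Let $M=2n_0/\gamma$. Independently, put each vertex in layer $i\in\{1,\dots,L\}$ with probability proportional to $M^i$, and give it weight $M^{-i}$. All layers then contribute equally to the expected vertex weight $\bar w$. An edge $uv$ gets weight $w_uw_v$ if it joins different layers, and weight $0$ otherwise.

\emph{Soundness.} Suppose that $H$ has no $K_{r,r}$, and consider a cluster $S$. Let $x$ be the fraction of $w(S)$ that lies in the first layer met by $S$. The later layers in which $S$ has fewer than $n_0$ vertices hold weight at most $(2n_0/M)w(S)=\gamma w(S)$. Between any two of the other later layers, $S$ has edge density at most $\gamma$. Thus
\[
q(S)\le\bigl(2x(1-x)+2\gamma+\gamma\bigr)w(S),
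\]
and so $\OPT\le(1/2+3\gamma)w(V)$ for every choice of the layers.

\emph{Completeness.} Suppose that $H$ has a clique $K$ of size $h$. Every translate of $\phi(K)$ is a clique of $G$. As long as a $\gamma$ fraction of $V$ is uncovered, some translate contains at least $\gamma h$ uncovered vertices. So there are disjoint cliques, each of size at least $\gamma h$, that cover a $1-\gamma$ fraction of $V$.

A clique $C$ with layers $C_1,\dots,C_L$ has $q(C)=w(C)-\sum_iw(C_i)^2/w(C)$. By the law of large numbers, $\E[q(C)]/|C|$ tends to $(1-\gamma)\bar w$ as $|C|$ grows. For large $h$ we therefore have $\E[\OPT]\ge(1-3\gamma)\bar w|V|$. The value $Q$ found by the algorithm then satisfies
\[
\E\bigl[Q-(1/2+3\gamma)w(V)\bigr]\ge(\eps-6\gamma)\,\bar w|V|\ge\eps\bar w|V|/4 .
\]
Since always $Q\le w(V)\le|V|$, the event $Q>(1/2+3\gamma)w(V)$ has probability at least $\eps\bar w/4$. This bound does not depend on $H$, so a constant number of independent trials tells the two cases apart.
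\end{proof}

\end{document}
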